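# Exact Exponential Rates for the Errors of Least-Squares Cross-Validation in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall and Marron found limit laws for the amounts by which the cross-validatory window, and the window minimising mean integrated square error, miss the minimum of integrated square error. We determine the tails of these errors. The density is univariate with a square integrable second derivative, and the kernel belongs to a class with decreasing Fourier transforms which includes the Gaussian. If $E|X|^{1/2}<\infty$, the limit laws give the correct logarithmic asymptotics out to $o(n^{1/10})$ standard deviations. A relative error of fixed size has probability $\exp[-\{I+o(1)\}n^{1/5}]$, where $I$ is given by an explicit variational formula. For undersmoothing, and for all sufficiently large excesses of integrated square error, no selector which is first-order efficient uniformly over second-order Sobolev balls has a larger exponent than cross-validation.

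## 1. Introduction

Suppose $X_1,\ldots,X_n$ are independent with density $f$ on $\mathbb R$. The kernel estimator with window $h$, and its integrated square error, are
$$f_n(x|h)=(nh)^{-1}\sum_iK\{(x-X_i)/h\},\qquad \Delta(h)=\int\{f_n(x|h)-f(x)\}^2dx .$$
The cross-validatory criterion of Rudemo [22] and Bowman [5] is
$$CV(h)=\int f_n^2(x|h)\,dx-\frac{2}{n(n-1)h}\sum_{i\ne j}K\{(X_i-X_j)/h\}.$$
Write $\hat h_0$, $h_0$ and $\hat h_c$ for minimisers, over all $h>0$, of $\Delta$, $M=E\Delta$ and $CV$. For twice differentiable $f$, and under regularity conditions, Hall and Marron [12] proved that
$$n^{3/10}(\hat h-\hat h_0)\xrightarrow{\mathscr D}N(0,\sigma^2c_3^{-2}),\qquad n\{\Delta(\hat h)-\Delta(\hat h_0)\}\xrightarrow{\mathscr D}\tfrac12\sigma^2c_3^{-1}\chi_1^2. \tag{1.1}$$
Here $(\hat h,\sigma)$ is $(\hat h_c,\sigma_c)$ or $(h_0,\sigma_0)$, and the constants are given in Sect. 2.

These laws describe relative errors of order $n^{-1/10}$ in the window. The usual complaint against cross-validation concerns larger errors, such as a window too small by a factor of two. About such an event, (1.1) says only that its probability tends to zero.

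Under conditions (2.1) and (2.2) below, we find the exact exponent of that probability, jointly for the window and the integrated square error (Theorem 2.1). Under a weak moment condition we cover every smaller scale as well (Theorem 2.2), with (1.1) as the case of bounded deviations. We then show that the exponent for undersmoothing is the largest possible among selectors which remain first-order efficient under small perturbations of $f$ with bounded $\int(f'')^2$ (Theorem 2.3). So a selector which undersmooths exponentially less often than cross-validation must fail, to first order, along some sequence of such densities.

The proofs rest on one reduction. At the exponential scale, the curves $\Delta$ and $CV$ depend on the data only through the periodogram at frequencies of order $n^{1/5}$, and one linear statistic. Cross-validation undersmooths when the periodogram is too large. The least improbable way for that to happen can be reproduced by sampling from a random density close to $f$, and for that density the smaller window is correct.

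We turn to related work. First-order optimality of $\hat h_c$ is due to Hall [10] and Stone [23]. Van Es [8] extended asymptotic normality to densities with jumps or kinks, and Maillard [21] gave local approximations for validation criteria of series estimators. Lower bounds for arbitrary selectors are in [11, 13, 15]; they concern typical errors. Oracle inequalities such as those of [6, 19] control failures from above, but do not identify an exponent. The tendency to undersmooth is studied in [14], and Loader [20] argues that it reflects real uncertainty in the data. Theorem 2.3 is a precise result in that direction. We know of no earlier determination of these exponents.

Several tools are borrowed. Gaussian approximation of integrated square error goes back to Bickel and Rosenblatt [3]. Our rate function has the form known for Gaussian periodograms [2, 9, 25], and comes from a trace formula of the type in [17]. Bounding error probabilities by a change of measure is Bahadur's method [1], and random alternatives are standard in minimax testing [16].

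## 2. Results

Let $\kappa$ and $\phi$ be the characteristic functions of $K$ and $f$. We assume the following.

(2.1) $K$ is a symmetric probability density, nonincreasing on $[0,\infty)$, with $\int z^2K(z)\,dz=2k<\infty$. Also $\kappa'(u)<0$ for $u>0$, the function $\kappa(\sqrt s)$ is convex in $s>0$, and $|u^j\kappa^{(j)}(u)|\le C(1+|u|)^{-2}$ for $j=0,1,2$.

(2.2) $\int t^4|\phi(t)|^2dt<\infty$; that is, $f''\in L^2$.

Condition (2.2) is weaker than the smoothness assumed in [12]. Condition (2.1) is discussed in Remark 2.4. We use the continuous versions of $K$ and $f$. Then $f$ has a bounded continuous derivative and vanishes at infinity. Put
$$c_1=\int K^2,\quad c_2=k^2\int(f'')^2,\quad c_0=(c_1/4c_2)^{1/5},\quad c_3=2c_1c_0^{-3}+12c_2c_0^2,$$
and $\rho=\int f^2$, $f^*=\max f$, $\tau^2=\operatorname{var}f''(X_1)$. We have $\tau>0$, since otherwise $f''$ would equal $-\int(f')^2<0$ on $\{f>0\}$, which is impossible for a $C^1$ density. By Parseval's identity the variances in (1.1) are
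$$\sigma_c^2=\frac{8\rho}{\pi c_0^3}\int_0^\infty(u\kappa')^2+(4kc_0\tau)^2,\qquad \sigma_0^2=\frac{8\rho}{\pi c_0^3}\int_0^\infty(u\kappa\kappa')^2+(4kc_0\tau)^2 .$$

Set $N=n^{1/5}$, $d_n(y)=N^4\Delta(y/N)$ and $v_n(y)=N^4CV(y/N)$. Let
$$\mathbb G_n(q)=n^{-1/2}\sum_i\Big\{q(X_i)-\int qf\Big\},\qquad \zeta_n(t)=\mathbb G_n(e^{it\,\cdot}).$$
Let $b_n$ have Fourier transform $-t^2\phi(t)1(|t|\le\log n)$, so that $b_n\to f''$ in $L^2$. We summarise the data by $\xi_n=(\mu_n,Z_n)$, where
$$\mu_n(du)=\pi^{-1}|\zeta_n(Nu)|^2du\quad(u>0),\qquad Z_n=N^{-1/2}\mathbb G_n(b_n).$$
A *state* is a pair $\xi=(\mu,z)$, with $\mu$ a Radon measure on $(0,\infty)$ and $z$ real. Measures carry the vague topology. With $\omega(u)=(1+|u|)^{-3/2}$, the set $\mathcal K_A=\{\int\omega\,d\mu\le A,\ |z|\le A\}$ is compact and metrisable.

Write $\psi=(1-\kappa)^2$ and $\lambda=1-\psi$. The counterparts of $d_n$ and $v_n$ at a state are
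$$d(y)=c_2y^4+2kzy^2+\int\kappa^2(yu)\,\mu(du),\qquad v(y)=c_2y^4+\frac{2K(0)}y-\int\lambda(yu)\,\mu(du). \tag{2.3}$$
At the typical state $\xi_0=(du/\pi,0)$ both equal $c_2y^4+c_1/y$, which has minimiser $c_0$ and second derivative $c_3$ there.

For $\theta<1/f^*$ and $m\ge0$ define
$$\Lambda_0(\theta)=-\int\log\{1-\theta f(x)\}\,dx,\qquad J(m)=\sup_{\theta<1/f^*}\{\theta m-\Lambda_0(\theta)\}.$$
When $\mu(du)=m(u)\,du/\pi$ we denote the state by $(m,z)$, and its cost is
$$\mathcal I(m,z)=\frac1{2\pi}\int_0^\infty J\{m(u)\}\,du+\frac{z^2}{2\tau^2}. \tag{2.4}$$
Call $(m,z)$ *simple* if $m$ is a positive step function equal to 1 outside a compact subset of $(0,\infty)$. For general states we use the lower semicontinuous function
$$\mathcal I^*(\mu,z)=\sup_g\Big\{\tfrac12\int g\,d\mu-\Lambda(g)\Big\}+\frac{z^2}{2\tau^2},\qquad \Lambda(g)=\frac1{2\pi}\int_0^\infty\Lambda_0\{g(u)\}\,du,$$
where $g$ ranges over $C_c(0,\infty)$ with $g<1/f^*$. Clearly $\mathcal I^*\le\mathcal I$.

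If $\mathcal I^*(\xi)<\infty$ then $d$ has a unique minimiser $y_0$ (Lemma 3.4). The *outcomes* of $\xi$ are the pairs $(y/y_0,\ d(y)-d(y_0))$, where $y$ is any minimiser of $v$ in the case $\hat h=\hat h_c$, and $y=c_0$ in the case $\hat h=h_0$. They correspond to
$$\Xi_n(\hat h)=\big(\hat h/\hat h_0,\ n^{4/5}\{\Delta(\hat h)-\Delta(\hat h_0)\}\big).$$
For $r\ge0$ and $(x,r)\ne(1,0)$, undersmoothing and oversmoothing are described by
$$\mathcal E_-(x,r)=(0,x]\times[r,\infty)\quad(0<x\le1),\qquad \mathcal E_+(x,r)=[x,\infty)\times[r,\infty)\quad(x\ge1).$$
Our exponents are
$$I_\pm(x,r)=\inf\{\mathcal I(m,z):\ (m,z)\text{ has an outcome in }\mathcal E_\pm(x,r)\}. \tag{2.5}$$

We begin with errors of fixed relative size. Fix one of the sets $\mathcal E$, with exponent $I$. Taking $m\equiv1$ and $|z|$ large, with the appropriate sign, shows that $I<\infty$. Lemma 3.4(a) gives $I>0$, because the only outcome of $\xi_0$ is $(1,0)$. Lemma 3.1 supplies $A$ and events $\Omega_n(A)$, on which $\xi_n\in\mathcal K_A$, whose complements have probability at most $e^{-(I+1)N}$ for large $n$.

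Take $I'<I$ and $\xi\in\mathcal K_A$. If $\mathcal I^*(\xi)>I'$, Lemma 3.3(a) gives a neighbourhood of $\xi$ which contains $\xi_n$ with probability at most $e^{-I'N}$ for large $n$. If $\mathcal I^*(\xi)\le I'$, then by Lemma 3.4(b) no outcome of $\xi$ is in $\mathcal E$. By Lemma 3.5 there is then a neighbourhood $\mathcal V$ of $\xi$ such that, for large $n$, $\Xi_n(\hat h)\notin\mathcal E$ on $\Omega_n(A)\cap\{\xi_n\in\mathcal V\}$. Finitely many of these neighbourhoods cover $\mathcal K_A$. Hence
$$\limsup N^{-1}\log P\{\Xi_n(\hat h)\in\mathcal E\}\le-I.$$

Conversely, let $0<\eta<1$. Lemma 3.4(b) gives a simple state of cost less than $I+\eta$, all of whose outcomes are interior to $\mathcal E$. By Lemma 3.5 it has a neighbourhood $\mathcal V$ such that, for large $n$, $\Xi_n(\hat h)\in\mathcal E$ on $\Omega_n(A)\cap\{\xi_n\in\mathcal V\}$. By Lemma 3.3(b) this event has probability at least $e^{-(I+\eta)N}$ for large $n$. This proves our first theorem.

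**Theorem 2.1.** *Assume* (2.1) *and* (2.2), *and let $\hat h$ be $\hat h_c$ or $h_0$. Then $0<I_\pm(x,r)<\infty$, and*
$$n^{-1/5}\log P\{\Xi_n(\hat h)\in\mathcal E_\pm(x,r)\}\to-I_\pm(x,r).$$
*In particular, for $r>0$ and $R(r)=\min\{I_-(1,r),I_+(1,r)\}$,*
$$n^{-1/5}\log P\{\Delta(\hat h)-\Delta(\hat h_0)\ge rn^{-4/5}\}\to-R(r).$$

Next we treat the smaller scales. Define
$$T_n=c_3\sigma^{-1}n^{3/10}(\hat h-\hat h_0),\qquad T_n'=\operatorname{sgn}(\hat h-\hat h_0)\big[2c_3\sigma^{-2}n\{\Delta(\hat h)-\Delta(\hat h_0)\}\big]^{1/2}.$$
Given a sequence $a\ge1$, call $U_n$ *$a$-negligible* if, for all $\eta,D>0$, $P(|U_n|>\eta a)\le e^{-Da^2}$ for large $n$.

Let $0\le a_n=o(N^{1/2})$ and $a=\max(a_n,1)$. By Lemmas 3.1, 3.3(a) and 3.4(a), $\xi_n$ leaves any given neighbourhood of $\xi_0$ with probability at most $e^{-cN}$, for some $c>0$ and large $n$. Fix $\eta>0$. By Lemma 3.5, outside an event of such probability, $N\hat h_0$, $N\hat h_c$ and $y_n=Nh_0$ all lie in an interval on which $|d_n''-c_3|$ and $|v_n''-c_3|$ are at most $\eta$.

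Put $W_n=N^{1/2}d_n'(y_n)$ if $\hat h=h_0$, and $W_n=N^{1/2}(d_n'-v_n')(y_n)$ if $\hat h=\hat h_c$. Taylor's theorem shows that, outside the exceptional event, $T_n$ and $T_n'$ differ from $W_n/\sigma$ by at most
$$C\eta N^{1/2}\{|d_n'(y_n)|+|v_n'(y_n)|\}.$$
Since $\eta$ is arbitrary and $a^2=o(N)$, Lemma 3.6 and Chernoff's bound show that these differences are $a$-negligible. The same lemma shows that $W_n/\sigma$ differs $a$-negligibly from a variable whose log moment generating function at $ta$ is $\{\frac12t^2+o(1)\}a^2$, for each real $t$. Along subsequences on which $a_n$ is bounded, this gives asymptotic normality. Along those on which $a_n\to\infty$, the Gärtner–Ellis theorem [7, Theorem 2.3.6] gives log tail probabilities asymptotic to $-a_n^2/2$.

**Theorem 2.2.** *Assume* (2.1), (2.2) *and $E|X_1|^{1/2}<\infty$, and let $(\hat h,\sigma)$ be $(\hat h_c,\sigma_c)$ or $(h_0,\sigma_0)$. If $0\le a_n=o(n^{1/10})$ then, with $\Phi$ the standard normal distribution function,*
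$$\log P(\pm T_n\ge a_n)\sim\log P(\pm T_n'\ge a_n)\sim\log\{1-\Phi(a_n)\}.$$

Finally we compare cross-validation with other selectors. A sequence of densities $\tilde f=\tilde f^{(n)}$ is *local* if, for some $C$ and all large $n$,
$$\tilde f\le2f,\qquad \int(\tilde f-f)^2/f\le Cn^{-4/5},\qquad \int(\tilde f'')^2\le C. \tag{2.6}$$
Put $\tilde\Delta(h)=\int\{f_n(x|h)-\tilde f(x)\}^2dx$. A selector $\hat h$, meaning a measurable function of the sample, is *stable at $f$* if, when sampling from any local sequence,
$$\tilde\Delta(\hat h)-\min_h\tilde\Delta(h)=o_p(n^{-4/5}). \tag{2.7}$$
The minimum is $O_p(n^{-4/5})$. So a selector is stable if its integrated square error, divided by the minimum, tends to 1 in probability uniformly over the densities in each Sobolev ball of order two. Lemma 3.7 shows that $\hat h_c$ is stable.

Let $\hat h$ be stable, and let $I_\pm$ now refer to cross-validation. By Lemma 3.4(b) there is a simple state $\xi$ with $m\ge1$, of cost arbitrarily close to $I_-(x,r)$, all of whose outcomes are interior to $\mathcal E_-(x,r)$. Let $Q$ be the law constructed from $\xi$ in Lemma 3.8. Under $Q$ we have $\xi_n\to\xi$. By Lemma 3.7, also $\log(N\hat h)=O_p(1)$, $v_n(N\hat h)-\min v_n\to0$, and $\Omega_n(A)$ has probability close to 1 when $A$ is large. Lemma 3.5 therefore gives $Q\{\Xi_n(\hat h)\in\mathcal E_-(x,r)\}\to1$, and Lemma 3.8 yields
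$$\liminf n^{-1/5}\log P\{\Xi_n(\hat h)\in\mathcal E_-(x,r)\}\ge-I_-(x,r). \tag{2.8}$$

It remains to compare the two directions of error. The last term of $v$, with its sign, is increasing in $y$. So no minimiser of $v$ exceeds the minimiser of $c_2y^4+2K(0)/y$, namely
$$\bar y=\{2K(0)/c_1\}^{1/5}c_0. \tag{2.9}$$
If $y_0\le y\le\bar y$ then $d(y)-d(y_0)\le c_2\bar y^4+2k|z|\bar y^2$. Thus $I_+(1,r)\ge cr^2$ for large $r$. On the other hand, if $m\equiv1$ and $z\to-\infty$ then $d(c_0)-d(y_0)\sim k^2z^2/c_2$, so that $I_-(1,r)=O(r)$. Hence $R(r)=I_-(1,r)$ for all large $r$.

**Theorem 2.3.** *Assume* (2.1) *and* (2.2), *and let $I_-$ and $R$ be the exponents of $\hat h_c$. Every selector $\hat h$ which is stable at $f$ satisfies* (2.8) *for all $0<x\le1$ and $r\ge0$ with $(x,r)\ne(1,0)$. There is $r_0=r_0(f,K)$ such that it also satisfies, for all $r\ge r_0$,*
$$\liminf n^{-1/5}\log P\{\Delta(\hat h)-\Delta(\hat h_0)\ge rn^{-4/5}\}\ge-R(r).$$
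*Cross-validation is stable at $f$, and attains equality in both bounds.*

### Remarks

*2.1. Small Excesses.* Suppose $E|X_1|^{1/2}<\infty$. Given $r_j\to0$, choose sample sizes increasing so fast that Theorem 2.1 holds at $r_j$ with error $o(r_j)$. Theorem 2.2 then gives $I_\pm(1,r)\sim c_3r/\sigma^2$ as $r\to0$. So, by (2.8), the exponent $R(r)$ of cross-validation is optimal up to a factor $1+o(1)$ in this limit. We have not determined whether $R(r)=I_-(1,r)$ for every $r$.

*2.2. Asymmetry.* By (2.9), and the covering argument with $A$ arbitrarily large,
$$n^{-1/5}\log P(\hat h_c\ge xh_0)\to-\infty\qquad\text{if }x>\{2K(0)/c_1\}^{1/5}.$$
For the Gaussian kernel this threshold is $2^{3/10}\approx1.23$, whatever the density satisfying (2.2). The normal approximation gives no hint of such a barrier.

*2.3. Smoother Densities.* Selectors which exploit further derivatives of $f$ can improve on cross-validation [11]. Theorem 2.3 is consistent with this. It says that any gain in the undersmoothing exponent entails a failure of (2.7).

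*2.4. Kernels.* Condition (2.1) holds for the Gaussian, Laplace and logistic kernels. It also holds for a compactly supported, symmetric, unimodal $C^4$ density $K$ such that $K(|x|)$ is positive definite on $\mathbb R^5$. Indeed, the first two derivatives of $\kappa(\sqrt s)$ are multiples, negative and positive respectively, of the radial Fourier transforms of $K$ in dimensions 3 and 5. Wendland [24] constructs such kernels, and they satisfy the conditions of [12] as well. Kernels whose transforms change sign, such as Epanechnikov's, are not covered here.

## 3. Lemmas

Conditions (2.1) and (2.2) are in force throughout. Constants $C,c>0$ may change from line to line, and functions on $(0,\infty)$ are extended evenly. Write
$$\|\zeta\|_{g,h}^2=\frac1{2\pi}\int g(ht)|\zeta(t)|^2dt,$$
and let $\|\cdot\|_*$ be this norm for $g(u)=(1+|u|)^{-2}$ and $h=1/N$. Note that $\|\zeta_n\|_{g,1/N}^2=N\int g\,d\mu_n$.

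Let $\Omega_n(A)$ be the event that
$$\|\zeta_n\|^2_{\omega,1/N}\le AN,\qquad \|\zeta_n\|^2_{\kappa,n^{-2}}\le\{K(0)+c_1/8\}n^2,$$
$$\|\zeta_n\|^2_{\lambda,h}\le\{2K(0)-c_1/2\}h^{-1}+AN\quad\text{for all }h\ge n^{-2}.$$
On this event $|Z_n|\le CA^{1/2}$, so $\xi_n\in\mathcal K_A$ when $A$ is large.

**Lemma 3.1.** *For each $D>0$ there is $A$ such that $P\{\Omega_n(A)^c\}\le e^{-DN}$ for large $n$.*

*Proof.* We use Bousquet's inequality [4] in the following form. Let $U_i$ be i.i.d. centred elements of a separable Hilbert space, with $\|U_i\|\le b$ and $E\langle e,U_i\rangle^2\le s^2$ for all unit vectors $e$. Put $S=\|\sum_{i\le n}U_i\|$. Then for $\varepsilon,x>0$,
$$P\{S>(1+\varepsilon)ES+s(2nx)^{1/2}+(\tfrac13+\varepsilon^{-1})bx\}\le e^{-x}.$$

Let $0\le g\le1$ and $G=(2\pi)^{-1}\int_{\mathbb R} g<\infty$. For a Borel set $H$ put $\zeta_n^H(t)=\mathbb G_n(e^{it\,\cdot}1_H)$. In the norm $\|\cdot\|_{g,h}$ we may take $b=2(G/h)^{1/2}$ and, by Plancherel's theorem, $s^2=\sup_Hf$. So for $\varepsilon\le1$, with probability at least $1-e^{-x}$,
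$$\|\zeta_n^H\|_{g,h}\le\Big\{(1+\varepsilon)P(X_1\in H)^{1/2}+\frac{3x}{\varepsilon\sqrt n}\Big\}(G/h)^{1/2}+(2x\sup_Hf)^{1/2}. \tag{3.1}$$

Take $H=\mathbb R$, $x=(D+1)N$ and $\varepsilon$ small. The choices $g=\omega$ and $g=\kappa$ give the first two requirements. For $g=\lambda$ we have $G=2K(0)-c_1$. Apply (3.1) at the $O(\log n)$ points $h=n^{-2}(1+\varepsilon)^j\le1$, $j\ge0$. The third requirement follows because $\|\zeta_n\|_{\lambda,h}$ decreases in $h$. ∎

Let $w$ be Gaussian white noise on $L^2(\mathbb R)$, and put
$$\zeta(t)=\langle w,\sqrt f\,e^{it\,\cdot}\rangle-\phi(t)\langle w,\sqrt f\rangle .$$
This process has the same covariance as $\zeta_n$.

**Lemma 3.2.** *Suppose $a=N^{1/2}$, or else that $1\le a\le N^{1/2}$ and $E|X_1|^{1/2}<\infty$. Then $\zeta_n$ and $\zeta$ can be coupled so that $\|\zeta_n-\zeta\|_*$ is $a$-negligible.*

*Proof.* Let $F$ and $F_n$ be the true and empirical distribution functions. By Komlós, Major and Tusnády [18] there are Brownian bridges $\mathbb B_n$ such that $e_n=\sqrt n(F_n-F)-\mathbb B_n\circ F$ satisfies
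$$P\{\sup|e_n|>n^{-1/2}(C\log n+x)\}\le Ce^{-cx},\qquad x>0 .$$
Realise $\zeta(t)$ as $\int e^{itx}d\mathbb B_n\{F(x)\}$. In either case of the lemma we can choose $L\to\infty$ with $L=o(N^2)$ and $NP(|X_1|>L)=o(a^2)$.

With probability at least $1-\frac13e^{-Da^2}$ we have $\sup|e_n|\le C_D(\log n+a^2)N^{-5/2}$. Integration by parts and Plancherel's theorem then give
$$\Big\|\int_{-L}^Le^{itx}de_n(x)\Big\|_*^2\le C(N+N^2L)\sup|e_n|^2=o(a^2).$$
For $H=\{|x|>L\}$ we have $\sup_Hf\to0$, so (3.1) shows that $\|\zeta_n^H\|_*$ is $a$-negligible. The corresponding part of $\zeta$ obeys the same bound, by Gaussian concentration. ∎

For bounded integrable $g$, let $\mathsf T_g$ be the Fourier multiplier with symbol $g(t/N)$, and put $S_g=\sqrt f\,\mathsf T_g\sqrt f$. Then $S_g$ has trace norm $O(N)$, and its spectrum lies in $[-f^*\sup g_-,\,f^*\sup g_+]$. Moreover,
$$N^{-1}\operatorname{tr}(S_{g_1}\cdots S_{g_p})\to\frac1\pi\int f^p\int_0^\infty g_1\cdots g_p. \tag{3.2}$$
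To see this, write the trace as $(2\pi)^{-p}\int\prod_jg_j(t_j/N)\phi(t_j-t_{j+1})\,dt$, where $t_{p+1}=t_1$. Substitute $t_1=Nu$ and $t_j=Nu+s_j$ for $j\geq2$. Since $\phi$ is bounded and integrable, and translation is continuous in $L^1$, dominated convergence applies.

**Lemma 3.3.** (a) *If $I<\mathcal I^*(\xi)$, then $\xi$ has a neighbourhood $\mathcal V$ with $P(\xi_n\in\mathcal V)\le e^{-IN}$ for large $n$.*

(b) *If $\xi$ is simple, then $\liminf N^{-1}\log P(\xi_n\in\mathcal V)\ge-\mathcal I(\xi)$ for every neighbourhood $\mathcal V$ of $\xi$.*

*Proof.* Let $g$ be bounded with compact support in $(0,\infty)$, and put $p_n=\sqrt f(b_n-\int fb_n)$. We have $\int|g(t/N)||\phi(t)|^2dt\to0$. With Lemmas 3.1 and 3.2 this shows that, for all $\eta,D>0$ and large $n$, the pairs
$$\Big(\int g\,d\mu_n,\ Z_n\Big)\quad\text{and}\quad\big(N^{-1}\langle w,S_gw\rangle,\ N^{-1/2}\langle w,p_n\rangle\big)$$
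differ by more than $\eta$ with probability at most $e^{-DN}$. Basic neighbourhoods involve only finitely many such $g$, so we may work with the Gaussian variables.

If $\sup g<1/f^*$ then
$$\begin{aligned}&N^{-1}\log E\exp\{\tfrac12\langle w,S_gw\rangle+\beta N^{1/2}\langle w,p_n\rangle\}\\&\qquad=-\frac1{2N}\log\det(1-S_g)+\frac{\beta^2}2\langle p_n,(1-S_g)^{-1}p_n\rangle\ \to\ \Lambda(g)+\frac{\beta^2\tau^2}2.\end{aligned} \tag{3.3}$$
For the determinant, use (3.2) and approximate $s^{-1}\log(1-s)$ uniformly by polynomials. For the other term, note that $p_n$ converges in $L^2$, $\|p_n\|\to\tau$, and $S_g\to0$ strongly. Chernoff's bound now gives (a).

The function $\Lambda_0'(\theta)=\int f/(1-\theta f)$ increases from 0 to $\infty$ on $(-\infty,1/f^*)$; it diverges at the right end because $f$ is Lipschitz and attains its maximum. Also $\Lambda_0'(0)=1$. So a simple state has the form
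$$m=\Lambda_0'(g),\qquad z=\beta\tau^2, \tag{3.4}$$
for a compactly supported step function $g<1/f^*$, and
$$\mathcal I(\xi)=\tfrac12\int g\,d\mu+\beta z-\Lambda(g)-\tfrac12\beta^2\tau^2. \tag{3.5}$$
Tilt the Gaussian law by the exponential in (3.3). The limit in (3.3) has derivative $\frac12\int g_1d\mu+\beta_1z$ in each direction $(g_1,\beta_1)$. By Chernoff's bound, therefore, $N^{-1}\langle w,S_{g_1}w\rangle\to\int g_1d\mu$ and $N^{-1/2}\langle w,p_n\rangle\to z$ in probability under the tilted law. Undoing the tilt and using (3.5) gives (b). ∎

For $j=1,2$, the functions $\partial_y^j\kappa^2(yu)$ and $\partial_y^j\lambda(yu)$ vanish at $u=0$ and are $o\{\omega(u)\}$ at infinity, locally uniformly in $y$. Consequently,

(3.6) $d',d'',v',v''$ are jointly continuous in $(\xi,y)\in\mathcal K_A\times(0,\infty)$.

**Lemma 3.4.** (a) *$\mathcal I^*$ vanishes only at $\xi_0$, and each set $\{\mathcal I^*\le I\}$ is a compact subset of some $\mathcal K_A$. On such a set, $d$ has a unique minimiser, and all minimisers of $d$ and $v$ lie in a fixed compact subset of $(0,\infty)$. Along a convergent sequence in the set, limit points of outcomes are outcomes of the limit.*

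(b) *Suppose $\mathcal I^*(\xi)<\infty$ and $\xi$ has an outcome in $\mathcal E=\mathcal E_\pm(x,r)$. For each $\eta>0$ there is a simple state, of cost less than $\mathcal I^*(\xi)+\eta$, all of whose outcomes are interior to $\mathcal E$. For $\mathcal E_-$ it can be chosen with $m\ge1$.*

*Proof.* (a) If $\mathcal I^*\le I$ then $\frac12\int g\,d\mu\le I+\Lambda(g)$. For $I=0$, differentiation at $g=0$ gives $\mu=du/\pi$. By monotone convergence the inequality extends to bounded, continuous, integrable $g$ of one sign with $\sup g<1/f^*$. Apply it to $\theta\omega$ and $\theta\lambda(y\,\cdot)$ with $\theta>0$ small, using $\Lambda_0(t)\le t/(1-tf^*)$ for $t\geq0$, and also to $-\kappa^2(y\,\cdot)$. We obtain
$$\int\omega\,d\mu\le C,\qquad v(y)\ge c_2y^4+\frac{c_1}{2y}-C,\qquad d(y)\ge c_2y^4-Cy^2+\frac cy-C .$$
Also $d(1),v(1)\le C$, which confines the minimisers. By (2.1), $d$ is strictly convex as a function of $y^2$. The remaining assertions follow from lower semicontinuity and (3.6).

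(b) We first record a monotonicity property. Add a nonzero positive measure to $\mu$, keeping $\mathcal I^*$ finite. This adds to $v$ a function with strictly positive derivative, and to $d$ one with strictly negative derivative. So every new minimiser $y'$ of $v$ is strictly less than every old minimiser $y$, and $y_0$ strictly increases. In the case of $h_0$, take $y'=y=c_0$. If $y\le y_0$, where $y_0$ is the old minimiser, the new curve $d_1$ satisfies
$$d_1(y')-\min d_1>d_1(y')-d_1(y_0)\ge d(y')-d(y_0)\ge d(y)-d(y_0).$$
Thus, if one old outcome is in $\mathcal E_-$, all new outcomes are interior to $\mathcal E_-$. Subtracting a measure has the same effect for $\mathcal E_+$.

Now take finite partitions of intervals increasing to $(0,\infty)$, with mesh tending to zero and no endpoint at an atom of $\mu$. Let $m_j=\pi\mu(H)/|H|$ on each cell $H$, and $m_j=1$ elsewhere. Then $(m_j,z)\to\xi$. Approximating step functions by continuous ones in the definition of $\mathcal I^*$ gives $\mathcal I(m_j,z)\le\mathcal I^*(\xi)$. Since $J(0)=\infty$, these states are simple.

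For $\mathcal E_-$, put $m_j'=\max(m_j,1)+\varepsilon1_{[1,2]}$. Since $J(1)=0$ and $J'<1/f^*$, the cost rises by at most $C\varepsilon$.

For $\mathcal E_+$, choose $\delta<\frac12$ with $J(2\delta)>4\pi\mathcal I^*(\xi)$. Then $H_j=\{u\in[1,2]:m_j(u)\ge2\delta\}$ has length at least $\frac12$. Put $m_j'=m_j-\varepsilon1_{H_j}$ with $\varepsilon<\delta$. The cost rises by at most $\varepsilon|J'(\delta)|$.

Along a subsequence, $(m_j',z)$ converges to a state obtained from $\xi$ by adding, or respectively subtracting, a nonzero positive measure. All its outcomes are interior to $\mathcal E$. By (a) the same holds for $(m_j',z)$ far enough along the subsequence. Take $\varepsilon$ small. ∎

**Lemma 3.5.** *We have $Nh_0\to c_0$. Fix $A$, and consider any sequence of samples in $\Omega_n(A)$ with $n\to\infty$.*

(a) *$N\hat h_c$ eventually lies in a compact subset of $(0,\infty)$ which does not depend on the samples. The first two derivatives of $d_n$ and $v_n$ differ by $o(1)$, locally uniformly, from those of the curves* (2.3) *at the state $\xi_n$.*

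(b) *Suppose $\xi_n\to\xi$ and $\mathcal I^*(\xi)<\infty$. Then $N\hat h_0\to y_0$, and $\Xi_n(h_0)$ converges to the outcome of $\xi$ for $h_0$. If $\log(N\hat h)$ is bounded and $v_n(N\hat h)-\min v_n\to0$, then all limit points of $\Xi_n(\hat h)$ are outcomes of $\xi$ for $\hat h_c$.*

*Proof.* Put $B(h)=\|\phi\|^2_{\psi,h}$ and $\ell_g(h)=(\pi\sqrt n)^{-1}\int g(ht)\phi\bar\zeta_n\,dt$. Let $\phi_n=\phi+n^{-1/2}\zeta_n$. Parseval's identity gives
$$\Delta(h)=B(h)-\ell_{\kappa(1-\kappa)}(h)+n^{-1}\|\zeta_n\|^2_{\kappa^2,h}, \tag{3.7}$$
$$CV(h)+\rho+\ell_1=B(h)+\ell_\psi(h)-n^{-1}\|\zeta_n\|^2_{\lambda,h}+\frac2{n-1}\Big\{\frac{K(0)}h-\|\phi_n\|^2_{\kappa,h}\Big\}, \tag{3.8}$$
where $\ell_1$ does not depend on $h$. The function $B$ is increasing. By dominated convergence $N^4B(y/N)\to c_2y^4$ locally uniformly, together with two derivatives. Since $M(h)=B(h)+c_1/(nh)+O(n^{-1})$ uniformly in $h$, we get $Nh_0\to c_0$.

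(a) For $j=1,2$,
$$N^4\partial_y^j\ell_g(y/N)=\frac1{\pi\sqrt N}\int\chi(t/N)\,t^2\phi\bar\zeta_n\,dt,\qquad\chi(u)=u^{j-2}g^{(j)}(yu). \tag{3.9}$$
For $g=\kappa(1-\kappa)$ or $\psi$, we have $|\chi(u)|\le C(1+|u|)^{-2}$, locally uniformly in $y$. The limit $\chi(0)$ is $\partial_y^j(ky^2)$ in the first case and 0 in the second. By the Cauchy–Schwarz inequality, (3.9) differs from $-2\chi(0)Z_n$ by at most
$$CA^{1/2}\big\|\{\chi(t/N)-\chi(0)1(|t|\le\log n)\}\,\omega(t/N)^{-1/2}t^2\phi\big\|_2=o(1).$$
The term in $\|\phi_n\|^2_{\kappa,h}$ contributes $O(N^{-1})$ to the derivatives of $v_n$. This proves the assertion about derivatives.

Splitting the integral at $|t|=N$ and using the Cauchy–Schwarz inequality gives $|\ell_\psi(h)|\le\frac12B(h)+C_AN^{-4}$ for all $h$. Also $\|\phi_n\|^2_{\kappa,h}\le2\rho+2n^{-1}\|\zeta_n\|^2_{\lambda,h}$. So for $h\ge n^{-2}$ and large $n$, (3.8) is at least
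$$\tfrac12B(h)+c_1/(4nh)-C_AN^{-4}.$$
At $h=1/N$ it is at most $C_AN^{-4}$. This confines minimisers over $h\ge n^{-2}$ as required. Since $\ell_1\to0$, it also gives $CV(1/N)<0$.

For $h<n^{-2}$, monotonicity of $K$ gives, for large $n$,
$$\sum_{i\ne j}K\{(X_i-X_j)/h\}\le\|\phi_n\|^2_{\kappa,n^{-2}}-nK(0)\le c_1n/4 .$$
Since $\int f_n^2\ge c_1/(nh)$, we have $CV(h)\ge0$ for such $h$.

(b) By the triangle inequality, $d_n(1)\le C_A$ and
$$d_n(y)^{1/2}\ge\Big|\{N^4B(y/N)\}^{1/2}-\Big\{\int\kappa^2(yu)\,\mu_n(du)\Big\}^{1/2}\Big|. \tag{3.10}$$
The first expression in braces increases in $y$ and tends to $c_2y^4$. The second decreases in $y$, is at most $C_A$ at $y=1$, and has lower limit at least $c/y-C$, by the proof of Lemma 3.4(a). So $\log(N\hat h_0)$ is bounded. By (a) and (3.6), $d_n-d_n(1)$ and $v_n-v_n(1)$ converge locally uniformly to $d-d(1)$ and $v-v(1)$. The conclusions follow. ∎

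**Lemma 3.6.** *Suppose $E|X_1|^{1/2}<\infty$ and $1\le a=o(N^{1/2})$, and put $y_n=Nh_0$. Then $N^{1/2}d_n'(y_n)$ and $N^{1/2}(d_n'-v_n')(y_n)$ differ $a$-negligibly from variables $G_n$ satisfying*
$$\log Ee^{taG_n}=\{\tfrac12\sigma^2t^2+o(1)\}a^2\qquad(t\in\mathbb R),$$
*with $\sigma=\sigma_0$ and $\sigma=\sigma_c$ respectively.*

*Proof.* Both variables have mean zero, because $M'(h_0)=0$ and $E\,CV=M-\rho$. By (3.7)–(3.9) each has the form
$$N^{1/2}\Big\{\int g_n\,d\mu_n-E\int g_n\,d\mu_n\Big\}+\mathbb G_n(q_n).$$
Here $|g_n(u)|\le C(1+u)^{-2}$, and $g_n$ converges to $g(u)=2u(\kappa\kappa')(c_0u)$ or $g(u)=2u\kappa'(c_0u)$, respectively. Also $q_n\to4kc_0f''$ in $L^2$, and the Fourier transform of $q_n$ is bounded by $Ct^2|\phi(t)|(1+|t|/N)^{-2}$.

Replacing $\zeta_n$ by $\zeta$ leaves the expectation unchanged, and alters the variable by at most
$$C\|\zeta_n-\zeta\|_*\{1+N^{-1/2}(\|\zeta_n\|_*+\|\zeta\|_*)\}.$$
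This is $a$-negligible by Lemmas 3.1 and 3.2. The new variable is
$$G_n=N^{-1/2}\{\langle w,Sw\rangle-\operatorname{tr}S\}+\langle w,p\rangle,$$
where $S$ is the compression of $S_{g_n}$ to the orthogonal complement of $\sqrt f$, and $p=\sqrt f(q_n-\int fq_n)$. Since $\|S\|\le C$ and $a=o(N^{1/2})$, the Gaussian formula used in (3.3) gives
$$\log Ee^{taG_n}=\tfrac12t^2a^2\{2N^{-1}\operatorname{tr}S^2+\|p\|^2\}\{1+o(1)\}.$$
Compression changes $\operatorname{tr}S^2$ by $O(1)$, and $\operatorname{tr}S_{g_n-g}^2\le CN\|g_n-g\|_2^2=o(N)$. So by (3.2) the first expression in braces tends to $2\pi^{-1}\rho\int_0^\infty g^2+(4kc_0\tau)^2=\sigma^2$. ∎

**Lemma 3.7.** *Let the sample come from a local sequence $\tilde f$, with characteristic function $\tilde\phi$, and keep the definitions of $\xi_n$ and $\Omega_n(A)$ in terms of $f$. Put $\Gamma=\sqrt n(\tilde\phi-\phi)$ and $\nu_n(du)=\pi^{-1}|\Gamma(Nu)|^2du$.*

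(a) *The upper limit of the probability of $\Omega_n(A)^c$ tends to zero as $A\to\infty$. For bounded integrable $g$,*
$$\int g\,d\mu_n=\int g\,d\nu_n+\frac1\pi\int_0^\infty g+o_p(1),\qquad Z_n=N^2\int b_n(\tilde f-f)+o_p(1).$$

(b) *Property* (2.7) *holds if and only if $\log(N\hat h)=O_p(1)$ and $v_n(N\hat h)-\min v_n=o_p(1)$. In particular it holds for $\hat h_c$.*

*Proof.* (a) By (2.6), the relative entropy $\mathcal H$ of the sampling law $\tilde P$ with respect to $P$ is at most $CN$. The first claim follows from Lemma 3.1 and the inequality $\tilde P(E)\log\{1/P(E)\}\le\mathcal H+\log2$.

Write $\zeta_n=\Gamma+\tilde\zeta_n$, and form $\tilde\mu_n$ from $\tilde\zeta_n$. For any deterministic $q\in L^1\cap L^2$,
$$E\Big|\int q\,\tilde\zeta_n\Big|^2\le C\|q\|_2^2, \tag{3.11}$$
because $\tilde f\le2f^*$. Since $\|\Gamma\|_2^2=O(N)$, this disposes of the cross term in $\int g\,d\mu_n$, and of the random part of $Z_n$.

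Next, $N\int g\,d\tilde\mu_n=n^{-1}\sum_{i,j}\bar\gamma(X_i,X_j)$, where $\bar\gamma$ is the doubly centred version of the convolution kernel $\gamma$ of $\mathsf T_g$. Its mean is $N\pi^{-1}\int_0^\infty g+O(1)$. The off-diagonal part has variance at most $C\|\gamma\|_2^2=O(N)$. The diagonal part has variance at most $Cn^{-1}\|\mathsf T_g\tilde f\|_2^2=O(n^{-1})$. This proves (a).

(b) We have
$$\tilde\Delta(h)=\frac1{2\pi}\int\big|\{\kappa(ht)-1\}\phi+n^{-1/2}\{\kappa(ht)-1\}\Gamma+n^{-1/2}\kappa(ht)\tilde\zeta_n\big|^2dt .$$
Expand the square at $h=y/N$. The cross terms involving $\tilde\zeta_n$ are $o_p(N^{-4})$ by (3.11). The remaining cross term is $o(N^{-4})$, because $\|\psi(h\,\cdot)\phi\|_2=o(h^2)$. Hence
$$N^4\tilde\Delta(y/N)=c_2y^4+\frac{c_1}y+\int\psi(yu)\,\nu_n(du)+o_p(1). \tag{3.12}$$
This holds locally uniformly. Indeed, the bound $|u\kappa'(u)|\le C\min(u^2,u^{-2})$ makes $N^2\tilde\Delta(y/N)^{1/2}$ locally Lipschitz with constant $O_p(1)$, and $\nu_n$ has bounded mass.

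By (a) and Lemma 3.5(a), $v_n$ has the same expansion (3.12) up to a term not depending on $y$, and $\log(N\hat h_c)=O_p(1)$. Finally, (3.10) holds for $N^4\tilde\Delta(y/N)$ if $\mu_n$ is replaced by $\tilde\mu_n$ and a constant is subtracted on the right. Since $\int\kappa^2(yu)\tilde\mu_n(du)\to c_1/y$, any $\hat h$ with $N^4\tilde\Delta(\hat h)=O_p(1)$ has $\log(N\hat h)=O_p(1)$. These facts give (b). ∎

Stability and Lemma 3.7 concern every local sequence. They therefore hold uniformly over densities satisfying (2.6) with a given $C$. Hence they also hold for random densities for which $C=O_p(1)$, and we use them in that form for the following mixture.

**Lemma 3.8.** *Let $\xi=(m,z)$ be simple, with $m\ge1$. There are random densities $\tilde f$, satisfying* (2.6) *with $C=O_p(1)$, such that the joint law $Q$ of $\tilde f$ and a sample from it has two properties. First, $\xi_n\to\xi$ in $Q$-probability. Secondly, for events $E_n$ determined by the sample,*
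$$Q(E_n)\to1\quad\text{implies}\quad\liminf N^{-1}\log P(E_n)\ge-\mathcal I(\xi).$$

*Proof.* Take $g$ and $\beta$ as in (3.4). Since $m\ge1$ we have $g\ge0$. So $\mathsf T_g$ is the covariance operator of a centred stationary Gaussian process $Y$ with smooth paths. Call its law $\Pi_0$, and define the probability measure
$$\Pi(dY)=\det(1-S_g)^{1/2}\exp\Big(\tfrac12\int fY^2\Big)\Pi_0(dY).$$
Represent $Y$ as $\mathsf T_g^{1/2}w$. Under $\Pi$ the noise $w$ is centred Gaussian with bounded covariance $(1-\mathsf T_g^{1/2}f\mathsf T_g^{1/2})^{-1}$. Therefore $EY^{(j)}(x)^2\le CN^{2j+1}$ for $j=0,1,2$, uniformly in $x$, and $\sqrt fY$ has covariance $S_g(1-S_g)^{-1}$. In particular,
$$\int fY^2=O_p(N),\qquad\int fY=O_p(1),\qquad\int fb_nY=O_p(1). \tag{3.13}$$

Let $\vartheta$ be a bounded function with two bounded derivatives, equal to the identity on $[-1,1]$. Put
$$Y^\circ=n^{1/4}\vartheta(n^{-1/4}Y),\qquad q=Y^\circ+\beta N^{1/2}b_n,\qquad \bar q=q-\int fq,\qquad \tilde f=\frac{fe^{\bar q/\sqrt n}}{\int fe^{\bar q/\sqrt n}} .$$
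The function $b_n$ and its first two derivatives are bounded by powers of $\log n$. So $\sup|\bar q|=O(n^{1/4})$, and $\tilde f/f\to1$ uniformly. Gaussian tail bounds show that, with $Q$-probability tending to one,
$$\int f(Y-Y^\circ)^2\le n^{-2}\quad\text{and}\quad Y^\circ(X_i)=Y(X_i)\ \text{ for all }i. \tag{3.14}$$
By (3.13), (3.14) and Taylor's theorem,
$$\sqrt n(\tilde f-f)=f\bar q+e,\qquad\int e^2/f\le Cn^{-1}\int f\bar q^4=o_p(1), \tag{3.15}$$
$$n\log\int fe^{\bar q/\sqrt n}=\tfrac12\int fY^2+\tfrac12N\beta^2\tau^2+o_p(N). \tag{3.16}$$

The second bound in (2.6) follows from (3.15). For the third, note that
$$|\tilde f''|\le C\{|f''|+n^{-1/2}|f'q'|+n^{-1/2}f|q''|+n^{-1}f(q')^2\}.$$
Here $E(q')^4\le CN^6$ and $E(q'')^2\le C(N^5+n^{-1/2}N^6)\le Cn$, uniformly in $x$. Since $f,f',f''\in L^2$, we get $E\int(\tilde f'')^2\le C$.

Let $g_1$ be bounded with compact support in $(0,\infty)$. Since $f(b_n-\int fb_n)$ converges in $L^2$ and $\mathsf T_{g_1}\to0$ strongly, (3.15) gives
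$$\int g_1\,d\nu_n=N^{-1}\langle\sqrt fY,S_{g_1}\sqrt fY\rangle+o_p(1).$$
The first term on the right has variance $O(N^{-1})$. By (3.2) its mean tends to
$$\frac1\pi\int_0^\infty g_1(u)\int\frac{g(u)f(x)^2}{1-g(u)f(x)}\,dx\,du=\frac1\pi\int_0^\infty g_1(m-1).$$
Also $N^2\int b_n(\tilde f-f)\to\beta\tau^2=z$ in probability. By Lemma 3.7(a), $\xi_n\to\xi$ and $\int g\,d\mu_n\to\int g\,d\mu$ in $Q$-probability.

Fix $\eta>0$. By (3.14) and (3.16), with $Q$-probability tending to one,
$$\prod_i\frac{\tilde f(X_i)}{f(X_i)}\le\exp\Big\{\mathbb G_n(Y)-\tfrac12\int fY^2+N(\beta z-\tfrac12\beta^2\tau^2+\eta)\Big\}$$
and $\int g\,d\mu_n\le\int g\,d\mu+\eta$. For every sample,
$$\int\exp\Big\{\mathbb G_n(Y)-\tfrac12\int fY^2\Big\}\,\Pi(dY)=\det(1-S_g)^{1/2}\exp\Big(\tfrac12N\int g\,d\mu_n\Big).$$
Integrating over samples in $E_n$, and using (3.3) and (3.5), we obtain
$$Q(E_n)-o(1)\le P(E_n)\exp[N\{\mathcal I(\xi)+2\eta\}].$$
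As $\eta$ is arbitrary, the lemma follows. ∎

## References

1. Bahadur, R.R.: On the asymptotic efficiency of tests and estimates. Sankhyā **22**, 229–252 (1960)
2. Bercu, B., Gamboa, F., Rouault, A.: Large deviations for quadratic forms of stationary Gaussian processes. Stochastic Processes Appl. **71**, 75–90 (1997)
3. Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. Ann. Stat. **1**, 1071–1095 (1973)
4. Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris **334**, 495–500 (2002)
5. Bowman, A.W.: An alternative method of cross-validation for the smoothing of density estimates. Biometrika **71**, 353–360 (1984)
6. Dalelane, C.: Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382 (2005)
7. Dembo, A., Zeitouni, O.: Large deviations techniques and applications, 2nd edn. New York: Springer 1998
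8. van Es, B.: Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. Ann. Stat. **20**, 1647–1657 (1992)
9. Gamboa, F., Rouault, A., Zani, M.: A functional large deviations principle for quadratic forms of Gaussian stationary processes. Stat. Probab. Lett. **43**, 299–308 (1999)
10. Hall, P.: Large sample optimality of least squares cross-validation in density estimation. Ann. Stat. **11**, 1156–1174 (1983)
11. Hall, P., Johnstone, I.: Empirical functionals and efficient smoothing parameter selection. J. R. Stat. Soc. B **54**, 475–530 (1992)
12. Hall, P., Marron, J.S.: Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab. Th. Rel. Fields **74**, 567–581 (1987)
13. Hall, P., Marron, J.S.: On the amount of noise inherent in bandwidth selection for a kernel density estimator. Ann. Stat. **15**, 163–181 (1987)
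14. Hall, P., Marron, J.S.: Local minima in cross-validation functions. J. R. Stat. Soc. B **53**, 245–252 (1991)
15. Hall, P., Marron, J.S.: Lower bounds for bandwidth selection in density estimation. Probab. Th. Rel. Fields **90**, 149–173 (1991)
16. Ingster, Yu.I., Suslina, I.A.: Nonparametric goodness-of-fit testing under Gaussian models. New York: Springer 2003
17. Kac, M., Murdock, W.L., Szegő, G.: On the eigen-values of certain Hermitian forms. J. Rational Mech. Anal. **2**, 767–800 (1953)
18. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrscheinlichkeitstheor. Verw. Geb. **32**, 111–131 (1975)
19. Lerasle, M., Magalhães, N., Reynaud-Bouret, P.: Optimal kernel selection for density estimation. arXiv:1511.02112 (2015)
20. Loader, C.R.: Bandwidth selection: classical or plug-in? Ann. Stat. **27**, 415–438 (1999)
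21. Maillard, G.: Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962 (2021)
22. Rudemo, M.: Empirical choice of histograms and kernel density estimators. Scand. J. Stat. **9**, 65–78 (1982)
23. Stone, C.J.: An asymptotically optimal window selection rule for kernel density estimates. Ann. Stat. **12**, 1285–1297 (1984)
24. Wendland, H.: Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. Adv. Comput. Math. **4**, 389–396 (1995)
25. Zani, M.: Large deviations for quadratic forms of locally stationary processes. J. Multivariate Anal. **81**, 205–228 (2002)
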